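\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{maintheorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\term}[1]{\textbf{\textit{#1}}}
\newcommand{\hw}[2]{\draw[very thick] (#1-0.87,#2)--(#1+0.87,#2);}
\newcommand{\vw}[2]{\draw[very thick] (#1,#2-0.87)--(#1,#2+0.87);}
\newcommand{\rim}[2]{\hw{#1-1}{#2-2}\hw{#1+1}{#2-2}\hw{#1-1}{#2+2}\hw{#1+1}{#2+2}%
\vw{#1-2}{#2-1}\vw{#1-2}{#2+1}\vw{#1+2}{#2-1}\vw{#1+2}{#2+1}}
\newcommand{\blk}[2]{\rim{#1}{#2}\hw{#1-1}{#2}\hw{#1+1}{#2}\vw{#1}{#2-1}\vw{#1}{#2+1}}

\title{A Forced Win in Quoridor Can Take $\Theta(n^6)$ Moves}
\author{Claude}
\date{Autonomous unpublished manuscript}

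\begin{document}
\maketitle

\begin{abstract}
Drop, Rin, and van der Velde placed $n\times n$ Quoridor in PSPACE by a counting argument, which shows that a forced win never needs more than $O(n^6)$ moves. We prove that this bound is tight. For every sufficiently large $n$ and every $w$ with $1\le w\le 10n^2/81$, we construct a legally reachable position in which the players hold $w$ walls between them and White can force a win, but only in $\Theta(wn^4)$ moves. This matches the counting bound for each such $w$. In particular, a win can take $\Theta(n^4)$ moves when just one wall remains to be played. The two pawns never meet in our positions, so the result does not depend on the rule for jumping.
\end{abstract}

\section{Introduction}

Quoridor is a race between two pawns on a square grid, in which a player may give up a step to put a wall in the opponent's way. Its complexity was listed as open by Demaine and Hearn~\cite{DH}, and Drop, Rin, and van der Velde~\cite{DRV} recently proved it PSPACE-complete. Carboni and Muscillo~\cite{CM} found an independent proof that also covers several related games.

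Membership in PSPACE rests on a bound for the length of a win. The two pawns can stand on an $n\times n$ board in fewer than $n^4$ ways, and only $O(n^2)$ walls are ever placed, so a player who avoids repetitions wins in $O(n^6)$ moves~\cite[proof of Thm.~1]{DRV}. This estimate looks wasteful. A pawn is always fewer than $n^2$ steps from its goal, and may never be cut off from it. To come near the bound, best play would have to run through a constant fraction of all pairs of squares between one wall and the next, and do so $\Omega(n^2)$ times. We know of no earlier lower bound beyond the $\Omega(n^2)$ given by a winding corridor. In this paper we show that the $n^6$ bound is nevertheless attained, up to a constant factor.

The closest earlier results concern Cops and Robbers. Brandt, Emek, Uitto, and Wattenhofer~\cite{BEUW} and Kinnersley~\cite{Kin} showed that counting configurations gives the right order for the capture time with any fixed number $k\ge2$ of cops. Herrman, van Hintum, and Smith~\cite{HHS} did the same for $k\geq 3$ cops in a variant where edges disappear. For one cop on an undirected graph, however, the counting bound is far from the truth~\cite{BGHK}. Those lower bounds are free to choose any graph. Ours must work with one piece per side, in a planar grid, and may waste only a constant factor of the area.

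Sections~\ref{sec:rules} and~\ref{sec:results} give the rules and the results. Section~\ref{sec:prelim} prepares the building blocks, Section~\ref{sec:proof} contains the main proof, and Section~\ref{sec:disc} discusses what remains open.

\subsection{Game rules}\label{sec:rules}

We use the generalization of~\cite{DRV}. The board is $n\times n$. White (she) starts in the middle of the bottom rank and wins on reaching the top rank. Black (he) does the opposite. Each begins with $W=\lfloor 10n^2/81\rfloor$ walls. The players alternate, and a move is either one step of one's pawn to a cardinally adjacent square or the placement of a wall. Passing is not allowed. Adjacent pawns can jump over each other, but this will never arise in our positions.

A wall is a segment of length~2 along the grid lines, centered at an interior grid point. It is permanent, and pawns cannot cross it. Two walls may not overlap or have the same center. As usual, a wall may pass between two others that meet end to end. A placement is illegal if it leaves either pawn with no path to its goal.

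\subsection{Results}\label{sec:results}

Consider a position with White to move in which she has a winning strategy. Its \term{depth} is the least $T$ such that she can force a win within $T$ moves of her own.

\begin{maintheorem}
The greatest depth of a position of $n\times n$ Quoridor is $\Theta(n^6)$. Among positions with $w$ walls in hand in total, it is $\Theta(wn^4)$, uniformly for $1\le w\le W$.
\end{maintheorem}

The upper bound is the argument of~\cite{DRV}. We repeat it to show the dependence on $w$.

\begin{theorem}\label{thm:upper}
A position won by White, with $w$ walls in hand in total, has depth at most $(w+1)n^4$.
\end{theorem}

\begin{proof}
If White always chooses a fastest win, the depth decreases at every turn, so no position with White to move recurs. The wall placements cut the play into at most $w+1$ intervals. Within an interval, such a position is determined by the squares of the two pawns.
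\end{proof}

Our contribution is the matching lower bound.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that, for all sufficiently large $n$ and all $1\le w\le W$, there is a position with the following properties. It is reachable by legal play from the starting position. White is to move and holds one wall, and Black holds $w-1$. White has a winning strategy, and the depth is at least $cwn^4$.
\end{theorem}

Quoridor has no rule for ending long games. Suppose we add one modeled on the fifty-move rule of chess: the game is drawn after $F$ consecutive turns in which no wall is placed.

\begin{corollary}\label{cor:fifty}
The least $F$ for which this rule changes the outcome of no $n\times n$ position (with the count starting at zero) is $\Theta(n^4)$.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:upper}, applied to either player, shows that $F=n^4+1$ is enough. In the position of Theorem~\ref{thm:lower} with $w=1$, Black can hold out for $\Omega(n^4)$ turns, during which at most one wall is placed.
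\end{proof}

\section{Preliminary constructions and definitions}\label{sec:prelim}

\subsection{Streets, doors, and gates}

The square $(x,y)$ is $[x,x+1]\times[y,y+1]$, for a conveniently chosen origin. Its \term{color} is $x+y \bmod 2$.

A \term{city} is a rectangular array of \term{blocks} $[5i+1,5i+5]\times[5j+1,5j+5]$. Each block has eight walls along its boundary, and four more, its \term{spokes}, running from the midpoints of its sides to its center. The squares $(5i,5j)$ are \term{junctions}. The five-step path between two neighboring junctions is a \term{street}. We modify a city in the following ways (see Fig.~\ref{fig:gadgets}).

\emph{Doors.} Take one of the two spokes that point at a street, and turn it by $90^\circ$ about its own center. A wall now fits across the third step of that street. A place where a wall fits across a pawn's path is a \term{door}, and placing the wall \term{closes} it. Every street that we do not want is given a door that is closed from the outset. This leaves dead ends of two squares, called \term{stubs}.

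\emph{Gates.} Take a block, say $[1,5]^2$, with no doors in the four streets around it. Move it down by one unit, keeping one copy of each wall that now coincides with a wall of the block below. Add three walls covering $[0,6]\times\{5\}$. The four streets are replaced by two separate \term{passages}:
\[
\text{White's: } (0,5),\dots,(5,5);\qquad
\text{Black's: } (0,0),\dots,(0,4),\dots,(5,4),\dots,(5,0).
\]
They have 5 and 13 steps. We call this structure a \term{gate}. It has two doors, the vertical wall positions centered at the points $(2,5)$ and $(4,5)$. The first blocks White's second step and Black's sixth. The second blocks her fourth step and his eighth.

\emph{Exits.} The streets leading out of the city are closed, except for one at the top and one at the bottom. We prolong these two by pairs of vertical walls until they open onto the top and the bottom rank. At the far end of each such wall, unless that end is on the edge of the board, we add a horizontal wall pointing away from the street. This is the corridor construction of~\cite{DRV}.

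\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.42]
\begin{scope}
\draw[gray!30] (0,-4) grid (6,5);
\blk{3}{-2}
\rim{3}{3}\hw{2}{3}\hw{4}{3}\vw{3}{4}\hw{3}{2}
\draw[blue,->] (0.5,0.5)--(5.5,0.5);
\draw[red,very thick,densely dotted] (3,0.1)--(3,1.9);
\end{scope}
\begin{scope}[shift={(14,-2.5)}]
\clip (-2.4,-2.4) rectangle (8.4,8.4);
\draw[gray!30] (-3,-3) grid (9,9);
\blk{-2}{-2}\blk{3}{-2}\blk{8}{-2}
\blk{-2}{3}\blk{3}{2}\blk{8}{3}
\blk{-2}{8}\blk{3}{8}\blk{8}{8}
\hw{1}{5}\hw{3}{5}\hw{5}{5}
\draw[blue,->] (0.5,5.5)--(5.5,5.5);
\draw[blue,->] (0.5,0.5)--(0.5,4.5)--(5.5,4.5)--(5.5,0.5);
\draw[red,very thick,densely dotted] (2,4.1)--(2,5.9);
\draw[red,very thick,densely dotted] (4,4.1)--(4,5.9);
\end{scope}
\end{tikzpicture}
\caption{A street with a door (left) and a gate (right). Doors are dotted. In the gate, White's passage is the upper one.}
\label{fig:gadgets}
\end{figure}

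\begin{lemma}\label{lem:doors}
The doors just described are the only places where a new wall can block a step of a street, passage, or exit. No other wall that can be placed overlaps a door or shares its center.
\end{lemma}

\begin{proof}
A step crosses a unit segment. A wall blocking the step is centered at an endpoint $p$ of that segment and also covers the next unit segment beyond $p$. Suppose $p$ is on the boundary of a block. Then $p$ is the center of a boundary wall, or a corner, or the midpoint of a side. In the last two cases the next segment is covered by a boundary wall or a spoke. So the wall does not fit unless that spoke was turned. The same reasoning applies along the exits. The only other endpoints are $(1,5),\dots,(5,5)$ in a gate, and of these the first, third, and fifth are centers of walls.

For the second claim, the center of a door is the common end of two walls perpendicular to it, so no wall can cross it there. Each end of a door is the center of a wall or the end of a collinear wall, so no wall can partly overlap it.
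\end{proof}

\subsection{Elongators}

Junctions and streets form a square lattice, and by closing streets we can realize any subgraph of it. A \term{corridor} is a path of streets without doors. Its length in steps is congruent to $0$ modulo $10$ if its ends have the same color, and to $5$ otherwise.

As in~\cite{DRV}, an \term{elongator} is a zig-zag that makes a path longer. If a lattice path runs straight through the middle of an otherwise empty $k\times k$ box, with $k\ge10$, then teeth inside the box can add any even number of lattice edges up to $k^2/4$. Corridors can therefore be lengthened in multiples of ten steps.

\subsection{Balanced ladders}

In this subsection, lengths count edges of the square lattice. A \term{ladder} consists of a lattice path, the \term{spine}, and two rooted trees with the same leaves, the \term{posts}. The posts are interior vertices of the spine, at which the two trees arrive from opposite sides. The three parts have no other vertex in common. A ladder lies in a square: the spine joins the midpoints of two opposite sides, the roots are the midpoints of the other two, and everything else is in the interior.

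A ladder is \term{balanced} if, in each tree, all posts are equally far from the root, and if the posts cut the spine into pieces of length at most~8. Trees with equidistant leaves are familiar from clock routing, and the midpoint construction below is borrowed from there (see, e.g.,~\cite{KT}). The added requirement here is that two such trees serve one path along its whole length, in area linear in the number of leaves.

\begin{lemma}\label{lem:ladder}
For every $i\geq 0$ there is a balanced ladder with at least $4^i$ posts in a square of side $O(2^i)$.
\end{lemma}

\begin{proof}
\emph{A straight piece.} Consider the segment from $(0,0)$ to $(q,0)$, with $q\ge 8$ even, and put posts at $x=4,6,\dots,q-4$. Take a run of at most $2^h$ consecutive posts, from $x$ to $x'$. We claim that it has a tree inside $[x,x']\times[0,h]$ with root $((x+x')/2,h)$ and all leaves at distance $h+(x'-x)/2$ from the root. For one post, use a vertical path. Otherwise, split the run as evenly as possible into runs from $x$ to $y$ and from $y'$ to $x'$. Take their trees of height $h-1$, extend both roots up by one edge, and join them horizontally. A leaf of the first run is then at distance $h+(y-x)/2+(x'-y)/2$, as claimed, and the second run is symmetric.

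Apply this to all the posts with the least possible height, which is $O(\log q)$, and put the mirror image below the segment. Every run of level $h\ge1$ has at least $2^{h-1}$ posts. A vertex at height $h\ge2$ therefore has horizontal distance at least $3+2^{h-2}>h$ from both ends of the segment. So the trees of two segments that meet at a right angle do not collide.

\emph{The recursion.} We maintain that the side $s$ is a multiple of~4, that posts have even coordinates relative to the center, and that both end pieces of the spine have length~4. Start with one straight piece of large constant length, with its roots extended to the boundary.

Fix, once and for all, a ladder $\Pi$ centered at the origin, not necessarily balanced, with four special posts at points $(\pm a,\pm a)$. We require that these posts and the bends cut its spine into straight pieces that each have exactly one further post in their interior. To obtain $\Pi$, draw a spine straight through the four points, and then a tree on each side of it in a fine enough lattice.

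Given a balanced ladder of side $s$, stretch both coordinates of $\Pi$ by
\[
x\mapsto gx+\tfrac s2\bigl(\operatorname{sgn}(x-a)+\operatorname{sgn}(x+a)\bigr),
\]
where $g=\Theta(\sqrt s)$ is a multiple of~4. The new side is $s'=2s+O(\sqrt s)\le3s$. There is now room to replace each special post by a suitably rotated copy of the given ladder. Give each remaining straight piece of the spine the posts and trees built above, in place of its single post. These trees have height $O(\log s)<g/4$, so each old branch can be led to the new root along a line parallel to the piece. The resulting ladder has at least four times as many posts as the given one, and they are correctly spaced.

It remains to balance the trees. In each tree, every post of $\Pi$ has become a group of equidistant leaves. The branch leading to that group passes through an empty box of side $g/4$. All distances from the root are even, so elongators can raise every group to the largest distance $d'$, provided that $d'\le g^2/64$. If $d$ was the largest distance before, then $d'\le d+Cs'$, where $C\geq1$ depends only on $\Pi$. By induction $d\le2Cs$, and so $d'\le 2Cs'\le6Cs$. Thus $g=\Theta(\sqrt s)$ suffices, with a constant independent of the level.

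Finally, $2s\le s'\le 2s(1+O(s^{-1/2}))$, so the side after $i$ rounds is $O(2^i)$.
\end{proof}

\section{Proof}\label{sec:proof}

This section proves Theorem~\ref{thm:lower}.

\subsection{Proof outline}

The pawns live in separate regions. Each region contains a \emph{track}, from which \emph{ramps} of ten types lead toward the goal. The lengths are arranged so that, if both pawns set off together, Black wins narrowly when their ramps have the same type, and White wins when the types differ. One wall is enough to achieve this. If Black's type is too high, White closes a door just after his ramp. If it is too low, she closes a gate that he must pass and her own route avoids. So Black must stay close to a ramp of whatever type White is close to, and neither player can afford to run first.

White's track is a road of length $\Theta(m)$, where $m=\Theta(n^2)$, with a small loop at each end. Black's track is a chain of about $m$ small rings (Fig.~\ref{fig:tracks}). By going around a loop, White pushes Black through one ring. Going around the same loop again only brings him back, so for the next push she must walk to the other loop. Pushing him along the whole chain takes $\Theta(m^2)$ moves.

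At either end of the chain, Black must stand on one exact square at one exact moment, and the two ends require opposite parities. He can change parity only by placing a wall in order to stand still. So every trip along the chain costs him a wall, and he loses only when his walls run out, after $\Theta(wm^2)$ moves.

Spending walls to stand still is the device behind railroading in~\cite{DRV}. Repeating a long maneuver to use up the defender's spare moves is an old theme of chess problems. Black's defense is a shadow strategy of the kind used in pursuit games~\cite{AF}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.85,every node/.style={circle,fill=white,inner sep=0.5pt,font=\small}]
\draw (1,3)--(0,3.7)--(0,2.3)--(1,3)--(13,3)--(14,2.3)--(14,3.7)--(13,3);
\node at (1,3){$a_0$};\node at (0,3.7){$a_1$};\node at (0,2.3){$a_2$};
\node at (4,3){$s$};\node at (7,3){$s$};\node at (10,3){$s$};
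\node at (13,3){$b_0$};\node at (14,2.3){$b_1$};\node at (14,3.7){$b_2$};
\draw (1,0)--(0,0.7)--(0,-0.7)--(1,0)--(3,0);
\draw (3,0)--(4,0.7)--(5,0.7)--(6,0)--(5,-0.7)--(4,-0.7)--cycle;
\draw (6,0)--(8,0);
\draw (8,0)--(9,0.7)--(10,0.7)--(11,0)--(10,-0.7)--(9,-0.7)--cycle;
\draw (11,0)--(13,0)--(14,0.7)--(14,-0.7)--(13,0);
\node at (1,0){$a_0^1$};\node at (0,0.7){$a_1^1$};\node at (0,-0.7){$a_2^1$};
\node at (2,0){$s^1$};
\node at (3,0){$b_0^1$};\node at (4,0.7){$b_1^1$};\node at (5,0.7){$b_2^1$};
\node at (6,0){$b_0^2$};\node at (5,-0.7){$b_1^2$};\node at (4,-0.7){$b_2^2$};
\node at (7,0){$s^2$};
\node at (8,0){$a_0^2$};\node at (9,0.7){$a_1^2$};\node at (10,0.7){$a_2^2$};
\node at (11,0){$a_0^3$};\node at (10,-0.7){$a_1^3$};\node at (9,-0.7){$a_2^3$};
\node at (12,0){$s^3$};
\node at (13,0){$b_0^3$};\node at (14,0.7){$b_1^3$};\node at (14,-0.7){$b_2^3$};
\end{tikzpicture}
\caption{White's track (above) and Black's track (below), shown for $m=3$ and not to scale. Ramps are omitted.}
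\label{fig:tracks}
\end{figure}

\subsection{Proof details}

\subsubsection{Position construction and terminology}

From now on, lengths count pawn steps. Let $P\ge50$ be a constant multiple of~10, to be fixed in Proposition~\ref{prop:layout}, and put
\[
D=4P,\qquad \ell=25D.
\]
Let $m\ge5$ be odd.

\term{White's track} contains a path, the \term{main road}, that links $m$ \term{stations} by $m-1$ corridors. A corridor joins the first station to the node $a_0$ of a triangle of corridors $a_0a_1a_2$. Another joins the last station to the node $b_0$ of a triangle $b_0b_1b_2$. The two track corridors at $a_1$ have length $P+5$, and all others have length $P+10$.

\term{Black's track} is defined using two involutions of $\{1,\dots,m\}$:
\[
\tau_a=(2\;3)(4\;5)\cdots(m-1\;\;m),\qquad \tau_b=(1\;2)(3\;4)\cdots(m-2\;\;m-1).
\]
For each $i$ it has a station $s^i$, nodes $a^i_0,a^i_1,a^i_2$, and corridors
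\[
s^ia_0^i,\qquad a_0^ia_1^i,\qquad a_1^ia_2^i,\qquad a_2^ia_0^{\tau_a(i)},
\]
and the same again with $b$ in place of $a$. All these corridors have length $P$. The result is a chain of $m-1$ hexagons with a triangle at each end.

The stations and the nodes with subscript 1 or 2 are \term{checkpoints}. From every checkpoint, on either track, leave two \term{ramps}, which are corridors of length $\ell$. Their \term{types} depend on the kind of checkpoint:
\[
\begin{array}{c|ccccc}
\text{kind}&a_1&a_2&\text{station}&b_1&b_2\\\hline
\text{types}&1,2&3,4&5,10&6,7&8,9
\end{array}
\]
The \term{top} of a ramp is its far end. A player's track and ramps, together with their stubs, form that player's \term{yard}. Each Black checkpoint, and each of its ramps, has a \term{tolerance} $\sigma$. It is $0$ at $a_1^1$ and $b_1^m$, and $10$ everywhere else.

Each player has a \term{lane}, a path that goes through that player's passage in each of ten gates, numbered $1,\dots,10$ in order, and then through an exit to the goal rank. Both lanes pass each gate from west to east. The tops of White's ramps of type $t$ are joined by a tree of corridors to one point of her lane, after gate $t$ and before any later gate. Each Black ramp continues through a street with an open door, its \term{ramp door}. A single tree of corridors joins the far ends of all these streets to the start of his lane.

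Finally, every street with a ramp door and every gate passage has a \term{detour}, a separate corridor joining its two end junctions. If the track and the detours are deleted, then each region, stubs aside, is a tree. So each ramp determines a \term{route}: the path from its checkpoint up the ramp to the goal, using no detours. For $1\le t\le 10$ put
\[
\lambda_t=4tD+D,\qquad \theta_t=\begin{cases}5&\text{if }t\le2,\\0&\text{otherwise.}\end{cases}
\]
We require the following lengths.
\begin{enumerate}
\item[(L1)] The detour around a ramp door of type $t$ adds $\lambda_t$ steps. At gate $k$, Black's detour adds $4kD+2$ steps and White's adds $4kD-D$.
\item[(L2)] For a door $d$ of gate $k$, let $x_d$ be the number of steps left in White's lane just after she crosses $d$, and let $x_d+\eta_k$ be the corresponding number for Black. (Both doors give the same $\eta_k$.) Then $\eta_3=6$, and $-10<\eta_k\le0$ for $k\ne3$.
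\item[(L3)] For some number $L$, every White route of type $t$ has length
\[
A_t=L+2tD+D+4-\theta_t,
\]
and every Black route of type $t$ and tolerance $\sigma$ has length $L-2tD-\sigma$.
\end{enumerate}

For each node $v$ of Black's track, fix a square $v^+$ of the track adjacent to it. In the initial position, White is to move and stands on her first station. Black stands on $v$ or $v^+$, where $v=s^{(m+1)/2}$ is his middle station; either choice works. She holds one wall and he holds $w-1$. Far from both regions there is room for him to place all his walls harmlessly. Such a placement is a \term{waiting move}.

\begin{proposition}\label{prop:layout}
There is a constant $P$ such that, for all large $n$ and all $1\le w\le W$, a position as above with $m=\Omega(n^2)$ fits on the $n\times n$ board and is reachable by legal play.
\end{proposition}

\begin{proof}
Take a ladder from Lemma~\ref{lem:ladder}, of side $r=O(2^i)$. If its number of posts is even, discard the last post and its two branches. Let $m$ be the number of posts left. Draw two copies in the lattice of junctions, magnified by a large even constant $S$.

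\emph{The parts of bounded size.} In White's copy, the posts are her stations, the spine carries her main road, and the two trees serve types 5 and 10. We lengthen every leaf edge by $\ell$ steps to make room for the ramps. Her triangles, with their ramps, are drawn in boxes at the two ends of the spine.

In Black's copy, a box of side $S$ around the $j$th post receives the station $s^j$ and the hexagon or triangle that follows it. The first box also receives the first triangle. Consecutive boxes are linked along the spine. Every checkpoint lies on the outer face of the chain. So the box can also hold the ramps, ramp doors, and detours, with those on each side of the chain joined to the leaf edge on that side. We ask that the path from a checkpoint up a ramp of type $t$ to the boundary of the box have length $50D-2tD-\sigma$. Each gate, with its two detours, gets a box of its own.

There are finitely many kinds of boxes. Fix a drawing of each and magnify it in proportion to $S$, keeping the doors and gates themselves at their true size. Arrange that all nodes of Black's track have color~1, and that all nodes of White's have color~0 except $a_1$, which we shift to a neighboring junction. For a constant integer $C$ independent of $S$, the paths whose lengths have been prescribed so far are then shorter than $CS$. Each has its own empty box of side $S/C$ for an elongator. Put $P=10CS$. The prescribed lengths lie between $P$ and a fixed multiple of $P$, and have the right residues modulo~10. (The summand 2 in (L1) reflects the length 13 of Black's passage.) An elongator can add $\Omega(S^2)$ steps, so for a large enough constant $S$ all these lengths can be met.

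\emph{Joining the parts.} Put the gates in a row from west to east, with White's ladder to the north of them and Black's to the south. The types occur around White's track in the cyclic order $1,\dots,10$. After reflecting her track if necessary, they can therefore be joined to her lane in that order without crossings. Black's two roots are joined to the west end of his lane. East of gate 10, her lane turns north and his turns south. Only boundedly many corridors are added. So everything fits in a city of side $O(r)$, with each added corridor passing through an empty box of side $r$. Choose $i$ maximal such that the city has side at most $n/4$. Then $r=\Theta(n)$ and $m=\Omega(n^2)$. Place the city in the left third of the board, halfway up.

\emph{Conditions (L2) and (L3).} Moving White's exit sideways by one street changes the parity of $\eta_3$, and moving the city up by one square increases $\eta_3$ by~2. So we can arrange that $\eta_3\equiv6\pmod{10}$. Elongators in the two lanes, set from east to west, then give (L2).

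Because the ladders are balanced, White's routes of one type all have the same length. Black's routes through one of his two ladder trees all have length $L'-2tD-\sigma$ for one number $L'$. So (L3) needs only twelve more elongators, provided that the residues modulo~10 are right.

Let $d$ be the first door of gate~3. Let $p$ count the streets from a Black checkpoint to his entrance of that gate, with each earlier passage counted as one street. His route has length
\[
5p+2\cdot8+6+(x_d+6).
\]
A White route of type $t$ has length $5q+2+x_d$, where $q$ is defined in the same way. (For $t\ge3$, the streets leading back along her lane to gate~3 count negatively.) The two entrances of a gate have different colors. Hence $p-q$ is odd exactly when her checkpoint is $a_1$, that is, $5(p-q)\equiv\theta_t\pmod{10}$. His length minus hers is thus congruent to $\theta_t+26\equiv\theta_t-4$, as (L3) demands. We can therefore meet (L3) with a suitable $L=O(n)$.

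\emph{Reachability.} Walls have distinct centers, so we have used at most $n^2/16+O(n)<W$ of them. The right two thirds of the board contain $n^2/3-O(n)>2W+2$ disjoint places for horizontal walls. Fill enough of them to bring the total on the board to $2W-w$. More than $w+2$ remain for waiting moves, and White's wall can spoil at most two.

To reach the position, the pawns first walk to their squares on the empty board. Then White places $W-1$ of the walls and Black the other $W-w+1$. A player with nothing to place steps back and forth on the track, Black between $v$ and $v^+$. Every placement is legal, because both pawns have paths even in the final position. Play continues until all walls are down and White is to move on her first station.
\end{proof}

\subsubsection{Stages of play}

Play has two stages: a maneuvering stage in the yards, and a final race. We analyze the race first, since it determines which maneuvers are safe.

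By Lemma~\ref{lem:doors}, only walls placed in doors affect the pawns. Detours cannot be blocked. So an open door can always be closed, unless this would enclose a pawn between the two doors of a gate.

A pawn \term{runs} along a route by following it, with one exception. If there is a closed door ahead in the street or passage that it is in or about to enter, it returns to the entrance and takes the detour. Walking in and back out wastes at most 4 steps at a ramp door, at most 6 for White at a gate, and at most 14 for Black at a gate.

When White stands on a checkpoint, we say that Black \term{matches} her \term{at} $v$ if $v$ is a Black checkpoint of the same kind and his distance from $v$ is at most its tolerance.

\begin{lemma}\label{lem:whiterace}
Suppose White is to move, stands on a checkpoint, and holds her wall. Suppose Black is within $3P$ steps of his track and does not match her. Then White wins, whichever doors Black has closed and however many walls he holds.
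\end{lemma}

\begin{proof}
Of the two types at her checkpoint, White picks a type $t$ such that Black is not inside a ramp of type $t$ or one of its stubs. She runs along her route of type $t$. Let $\rho$ be the first ramp whose top Black reaches, and let $j$ and $\sigma$ be its type and tolerance. White interrupts her run at most once, at the first of the following events.
\begin{itemize}
\item If $j\ge t$ and Black steps up to the open ramp door of $\rho$, she closes it.
\item If Black reaches the far end of the street containing that door, she closes a door of gate $t$, unless one is closed already.
\end{itemize}

Number each player's moves from now on, and put $R=A_t+\theta_t+1=L+2tD+D+5$. We first show that Black's trip to the goal takes at least $R$ steps, not counting detours at gates $k>t$.

He needs at least $\ell-3P$ steps to reach the top of $\rho$. If $j=t$, he needs at least $\ell+\sigma+1$, since he must pass the checkpoint of $\rho$ and does not match White. If he later returns to his track, his trip has length at least $2\ell-3P+(L-20D-10)\ge R$. So suppose he does not.

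If $j\ge t$, he loses at least $\lambda_j+4$ steps. Indeed, either he is turned back at the ramp door, or he takes its detour and then also needs the detour of gate $t$. If $j<t$, he loses at least $4tD+2$ steps at gate $t$. His trip therefore has length at least
\[
\begin{aligned}
(\sigma+1)+(L-2tD-\sigma)+(\lambda_t+4)&=R&&\text{if }j=t,\\
-3P+(L-2jD-10)+(\lambda_j+4)&\ge R+2D-3P-11\ge R&&\text{if }j>t,\\
-3P+(L-2jD-10)+(4tD+2)&\ge R+D-3P-13\ge R&&\text{if }j<t.
\end{aligned}
\]
All the losses counted here occur by the end of gate $t$. Call a gate $k>t$ \emph{shut} if one of its doors is closed before Black has crossed it. We have shown the following.

\begin{quote}
$(*)$ To reach a square of his lane beyond gate $t$ with $y$ steps left, Black needs at least $R-y$ moves, plus $4kD+2$ for each shut gate $k$ lying wholly before that square.
\end{quote}

Next we show, by induction on $k>t$, that if White must take the detour at gate $k$, then that gate is shut. Such a gate costs her at most $4kD-D+6<4kD+2$ moves. Let $E$ be her total loss at earlier gates, and let $d$ be the closed door that turns her away at gate $k$. She would have crossed $d$ by her move $A_t+1+E-x_d$. So Black closed it no later than his move $A_t+E-x_d$. By (L2), $\eta_k\le\theta_t+1$ for all $k>t$. By $(*)$ and the induction hypothesis, Black cannot cross $d$ before his move
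\[
R+E-(x_d+\eta_k)\ \ge\ A_t+E-x_d.
\]
He cannot cross and close in the same move, so the gate is shut.

If $E$ now denotes White's loss at all gates, she finishes within $A_t+1+E$ moves. By $(*)$, Black needs at least $R+E\ge A_t+1+E$. She moves first, so she wins.
\end{proof}

\begin{lemma}\label{lem:blackrace}
Suppose White is to move and stands on the top of a ramp of type $t$; she may already have placed her wall. Suppose Black has closed no door and stands in his yard, $\varepsilon$ steps from the top of a ramp $\rho$ of type $t$ and tolerance $\sigma$. If $\varepsilon\le\sigma-5$, or if $\varepsilon\le\sigma$ and he holds a wall, then Black wins.
\end{lemma}

\begin{proof}
Black runs along the route of $\rho$. With all doors open, White's route has $A=A_t-\ell$ steps left and his has $B=\varepsilon+L-2tD-\sigma-\ell$. By (L3),
\begin{equation}\label{eq:balance}
B+\lambda_t+4=A+(\theta_t+\varepsilon-\sigma),\qquad\text{and so}\qquad B\le A+1-\lambda_t .
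\end{equation}
Since White moves first, we must show that Black needs strictly fewer moves than she does.

Below he places at most one wall, and so needs at most $B+\lambda_{10}+5<L+\ell$ moves. If White ever returns to her track, she needs more than $L+\ell$. So assume she does not. Then she cannot cross a door $d$ of a gate $k>t$ before her move $A-x_d$. As long as all doors are open, Black gets there sooner, because $B-x_d-\eta_k<A-x_d$.

If no door is closed in Black's way, he wins, since $B<A$. Suppose a door of gate $k$ is closed in his way. He then needs at most
\[
B+4kD+16\le A+17-\lambda_t+4kD
\]
moves. For $k\le t$, this is less than $A$. For $k>t$, White has not crossed that door either, so she needs at least $A+4kD-D$ moves. This is more than he needs, since $\lambda_t\ge5D$.

Suppose finally that the ramp door of $\rho$ is closed in his way. Let $\iota=1$ if White closes it during the race, and $\iota=0$ if she did so earlier. She needs at least $A+\iota$ moves. He loses at most $\lambda_t+4\iota\le\lambda_t+3+\iota$ steps, so by~\eqref{eq:balance} his trip has length at most
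\[
A+\iota-1+(\theta_t+\varepsilon-\sigma).
\]
This wins if $\theta_t+\varepsilon-\sigma\le0$.

Otherwise $t\le2$, Black holds a wall, and his trip has length at most $A+\iota+4$. Let $d$ be the first door of gate~3. Since $\eta_3=6$, he crosses $d$ by his move $A+\iota-x_d-2$. He closes it on his next move, which is legal because the other door is open. White's wall was placed before she could reach $d$, so she cannot cross $d$ before her move $A+\iota-x_d$. That is too late. The detour costs her $11D$ moves, while he finishes within $A+\iota+5$.
\end{proof}

We turn to the maneuvering stage.

\begin{lemma}\label{lem:whitewins}
White has a winning strategy in the initial position.
\end{lemma}

\begin{proof}
White keeps her wall and repeats the following tour. From the first station she walks through $a_0,a_1,a_2,a_0$ back to that station, then along the main road, then through $b_0,b_1,b_2,b_0$ to the last station, and then back along the main road. Whenever she is to move on a checkpoint, she tests whether Black matches her.

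He does so initially. Consecutive checkpoints of the tour are at most $2P+20$ steps apart. So at his first failure he is within $2P+30\le3P$ steps of his track, and she wins by Lemma~\ref{lem:whiterace}. Suppose, for a contradiction, that he never fails.

If two consecutive checkpoints of the tour are $e\in\{1,2\}$ corridors apart, then the checkpoints at which Black matches her are at most $e(P+10)+20<(e+1)P$ steps apart. They are therefore at most $e$ corridors apart on his track. This determines his progress. While White walks along the main road, he matches her at one fixed station $s^i$. When she goes around the $a$-triangle, he matches her at $a_1^i$, $a_2^i$, and $s^{\tau_a(i)}$ in turn, and likewise for $b$.

Applying $\tau_a$ and $\tau_b$ alternately moves the index back and forth between $1$ and $m$. It turns around at the fixed point $1$ of $\tau_a$ and at the fixed point $m$ of $\tau_b$. So Black matches White at $a_1^1$ and at $b_1^m$ alternately, infinitely often. These two checkpoints have tolerance~0, so he stands exactly on them.

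Now $a_1^1$ and $b_1^m$ have the same color, whereas White's $a_1$ and $b_1$ have different colors. Between two consecutive such moments, White makes an odd number of moves, and hence so does Black. But he makes an even number of pawn steps. So he places a wall each time, which is impossible with a finite supply.
\end{proof}

\begin{lemma}\label{lem:blackholds}
The initial position has depth at least $\max(1,w-2)\,m^2$.
\end{lemma}

\begin{proof}
\emph{The shadow.} Take $m$ copies of White's yard, called \term{sheets}. Reconnect one edge of the corridor $a_2a_0$ so that it leads from sheet $i$ to sheet $\tau_a(i)$, and do the same for $b$. Call the resulting graph $Y$. As White walks in her yard, her walk lifts to a unique walk in $Y$ that starts in sheet $(m+1)/2$. Its current vertex is her \term{shadow}.

Each track node of $Y$ has a \term{partner} on Black's track. For a station of sheet $i$ it is $s^i$. For the node $a_j$ or $b_j$ of sheet $i$ it is $a_j^i$ or $b_j^i$.

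For each $\pi\in\{0,1\}$ we define a map $\varphi_\pi$ from $Y$ to Black's yard. It sends adjacent vertices to adjacent squares, and it adds $\pi$ to the color.
\begin{itemize}
\item A node with partner $v$ goes to whichever of $v$ and $v^+$ has the required color.
\item The main road of sheet $i$ alternates between $s^i$ and $(s^i)^+$.
\item Any other track corridor has length at least $P+5$. The images of its ends are at most $P+2$ steps apart, and the parities agree. So it can be mapped to a walk on Black's track between those images.
\item A ramp of type $t$ is mapped step by step along the path from the image of its checkpoint, through the partner, and up the partner's ramp of type $t$.
\item A stub is folded onto any edge of the yard at the image of its base.
\end{itemize}
Thus the top of a ramp of type $t$ is sent to within one step of the top of a Black ramp of type $t$. It is sent exactly to that top if its checkpoint is sent to its partner. Let $\pi_1$ be the value of $\pi$ for which this holds at the node $a_1$ of sheet~1, and let $\pi_m$ be the value for which it holds at $b_1$ of sheet $m$.

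In $Y$ the main roads are arranged in a chain, in the order of their sheets. To get from the middle sheet to sheet $1$ or $m$, or from one of these two to the other, the shadow must traverse at least $(m-3)/2$ whole main roads. This takes at least $P(m-1)(m-3)/2\ge m^2$ moves.

\emph{The case $w\ge3$.} Black maintains a value $\pi$ such that, after each of his moves, he stands on $\varphi_\pi(u)$, where $u$ is the shadow. Initially this holds for one value of $\pi$. If White places her wall, he makes a waiting move. If the shadow steps from $u$ to $u'$, he steps to $\varphi_\pi(u')$, with one exception. Suppose that the step is along the main road of a sheet $i\in\{1,m\}$ and that $\pi\ne\pi_i$. Then he \term{switches}: he makes a waiting move and replaces $\pi$ by $1-\pi$. This preserves the invariant, because $\varphi_\pi(u)=\varphi_{1-\pi}(u')$ on a main road. The yards contain no open doors, so White's wall cannot obstruct any of this.

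The shadow can reach $a_1$ in sheet~1 only along the main road of that sheet. So $\pi=\pi_1$ whenever it is on a ramp of that checkpoint, and similarly for $b_1$ in sheet $m$. Hence, if White steps onto the top of any ramp, then after Black's reply we have $\varepsilon\le\sigma$ in Lemma~\ref{lem:blackrace}. He then wins, provided that he holds a wall.

Black reserves one wall for that purpose and one to answer White's wall. This leaves $w-3$ for switches. Consecutive switches occur at opposite ends of the chain, so the $j$th is not needed before White's move $jm^2$. He can therefore follow the strategy through her first $(w-2)m^2-1$ moves. During that time she either stays in her yard or loses.

\emph{The case $w\le2$.} Black follows $\varphi_\pi$ in the same way, but only until the shadow first enters sheet $1$ or $m$, so he never switches. If White places her wall, he steps to any adjacent square of his yard. From then on he stays one step behind: when the shadow moves from $u$ to $u'$, he moves to $\varphi_\pi(u)$. If White reaches the top of a ramp in this period, then $\varepsilon\le2$ and $\sigma=10$, so by Lemma~\ref{lem:blackrace} he wins without a wall. The period lasts through her first $m^2-1$ moves.
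\end{proof}

Since $\max(1,w-2)\ge w/3$ and $m=\Omega(n^2)$, Theorem~\ref{thm:lower} follows from Proposition~\ref{prop:layout} and Lemmas~\ref{lem:whitewins} and~\ref{lem:blackholds}. Together with Theorem~\ref{thm:upper}, it gives the main theorem. \hfill$\square$

\section{Discussion}\label{sec:disc}

Both factors in the bound of~\cite{DRV} are needed, and they are needed in the same position. Best play can involve $\Theta(n^2)$ walls, with $\Theta(n^4)$ pawn moves between one and the next. A depth-limited search that recognizes a win only when a pawn arrives must therefore look $\Omega(n^6)$ moves ahead. This is a statement about the length of play, not a lower bound on the running time of arbitrary algorithms. Our constant $c$ is very small, and the construction says nothing about the $9\times9$ board.

The pawns are never adjacent, so the theorem also holds when jumping is forbidden, as in Maze Attack. If the walls in hand are limited to $\Theta(n)$, as in the generalization of~\cite{CM}, while those already on the board are unrestricted, then Theorems~\ref{thm:upper} and~\ref{thm:lower} give a greatest depth of $\Theta(n^5)$. We make no claim about Pinko Pallino or Blockade, whose diagonal moves defeat the parity argument of Lemma~\ref{lem:whitewins}.

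The case $w=0$ remains open. If no walls are left and the pawns cannot meet, the game is a plain race of fewer than $n^2$ moves. For such positions, a single wall in hand raises the greatest depth from $\Theta(n^2)$ to $\Theta(n^4)$. We do not know whether jumping alone can have a similar effect. The outcome and length of best play from the starting position are likewise not addressed here.

\end{document}
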